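# Splitting methods for systems of monotone inclusions with hidden singular directions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; Splitting method; Characteristic operator; Gaussian centroid; Oracle complexity

**Abstract.** This article concerns systems of three-operator monotone inclusions in real Hilbert spaces whose first operator has full domain. Suppose that this operator is the sum of an $L_0$-Lipschitz map and a possibly discontinuous map, bounded by $M$, with values in an $m$-dimensional subspace. Only the sum can be evaluated, and the subspace and the constants are unknown. We give a splitting method that brings the gap on a ball of radius $R$ below $\varepsilon$ with $O(L_0R^2/\varepsilon+m\ln(2+MR/\varepsilon))$ evaluations, whatever the other operators are. Resolvent computations are not included in this count. In infinite dimensions, the method is optimal on this class among deterministic methods, up to an absolute constant factor, even against methods that know the decomposition. The same holds for every concave modulus of continuity in place of the Lipschitz bound. The singular directions may also move with the point. For an operator that is $L$-Lipschitz on each of $m$ unknown pieces, our upper bound holds with $\sqrt m\,L$ in place of $L_0$. A second method uses one evaluation or resolvent of each operator per iteration and no back-tracking. It has a similar bound in terms of the norm of a Kuhn–Tucker triple, and it avoids the factor $\sqrt m$ for maxima of smooth convex functions.

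## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. We are concerned with the system

$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n.\tag{1}$$

Here $F_i$, $A_i$ and $B$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. The same element of $B(\cdot)$ is used in all $n$ inclusions. A splitting method evaluates $F_i$, applies $Q_i$ and $Q_i^*$, and uses $A_i$ and $B$ through their resolvents.

The basic special case is $0\in F(x)+A(x)$. Tseng's method [23] forms $x(\alpha)=(I+\alpha A)^{-1}(x-\alpha F(x))$ and reduces $\alpha$ until

$$\alpha\|F(x)-F(x(\alpha))\|\le(1-\rho)\|x-x(\alpha)\|,\qquad \rho\in(0,1).\tag{2}$$

Dong [5] works with a weaker, inner-product form of (2) and then makes a relaxed projection onto a separating half-space. He extends this scheme to (1) with uniformly continuous $F_i$. Other line searches for continuous operators appear in [1,12].

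These methods react to an irregularity of $F_i$ by shortening the step in every direction of $\mathcal H_i$. The second test problem of [5] shows why this may be wasteful. Its operator is

$$F(x)=(\sqrt[3]{x_1},x_2,\dots,x_d),\tag{3}$$

which fails to be Lipschitz in just one direction. For $d=50$ and $d=100$, neither method tested there reached accuracy $10^{-4}$ in 200 iterations.

Complexity bounds based on a modulus of continuity have the same weakness. They see (3) as a locally Hölder map of exponent $1/3$ and give $O(\varepsilon^{-3/2})$ evaluations for a gap of $\varepsilon$. A single jump raises this to $O(\varepsilon^{-2})$, against $O(\varepsilon^{-1})$ for Lipschitz maps [15]. Cutting-plane methods ignore continuity, but their bounds grow with the full dimension [16,17].

This leads to our question. *Can a method pay only for the directions in which $F$ is irregular, without being told what they are?*

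We show that it can. If the irregular part of $F$ takes values in an unknown $m$-dimensional subspace, then it costs an additive $O(m\ln(1/\varepsilon))$ evaluations (Theorem 3.1 and Corollary 3.1). Knowing the subspace would save at most a constant factor (Theorem 5.1). The rate $O(1/\varepsilon)$ survives even when the singular directions move with the point.

Two changes to the usual scheme achieve this. When a test like (2) fails, we make a rank-one change of metric and keep the step length. When it succeeds, we move to the Gaussian centroid of the intersection of all half-spaces found so far. One determinant then bounds the numbers of both kinds of iteration.

The closest earlier results are of two types. Low-dimensional components are exploited in [4,7], where their coordinates are known and they have their own oracles. Unknown nonsmooth structure has been studied for minimization. The methods of [3,9] are locally fast under regularity assumptions. The bundle-level methods of [24] have global bounds for piecewise smooth functions, in which the number of pieces enters as a factor. Our bounds are global, hold for general monotone operators, and use no function values.

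Several ingredients are borrowed. Centroid cuts go back to [13], with sampling in [2] and log-concave priors in learning theory in [8]. Dilation along differences of subgradients is due to Shor [19], and metrics are learned from rejected trial steps in [11]. Log-determinant potentials are used in [10,25]. Our chaining argument follows the pattern of Talagrand's small-ball estimates [22]. The separating half-spaces are of the kind used in [5,6,21], and the accuracy certificates come from [16].

Section 2 states the two methods, and Sections 3 and 4 analyze them. Section 5 proves the lower bound. Sections 6 and 7 treat applications and implementation, and Section 8 concludes. Appendix A contains the lemmas on Gaussian measures and determinants.

For a positive definite operator $D$ we write $\|v\|_D^2=\langle v,Dv\rangle$. The operator $w\mapsto\langle v,w\rangle v$ is denoted by $v\otimes v$, and $P_U$ is the orthogonal projector onto $U$. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. It satisfies

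$$\min\{1,s\}\,\omega(r)\le\omega(sr)\le\max\{1,s\}\,\omega(r).\tag{4}$$

## 2. Methods

Put $\mathcal H=\prod_i\mathcal H_i$, $F=\prod_iF_i$, $A=\prod_iA_i$ and $Qx=\sum_iQ_ix_i$. We assume throughout that $\operatorname{dom}F=\mathcal H$. An *evaluation* at $x$ returns $f(x)$, where $f$ is a fixed selection of $F$. We also fix a radius $R>0$.

**Assumption 2.1.** There are an integer $m\ge1$, a number $M\ge0$, moduli $\omega_0,\omega$ and a decomposition $f=h+g$ with the following properties.

(i) $\|h(y)-h(x)\|\le\omega_0(\|y-x\|)$ for all $x,y$.

(ii) For every $x$ there is a subspace $U(x)$ of dimension at most $m$ such that
$$\operatorname{dist}\big(g(y)-g(x),U(x)\big)\le\omega(\|y-x\|)\quad\text{for all }y.$$

(iii) $\|g(x)\|\le M(1+\|x\|/R)$ for all $x$.

Neither $h$ nor $g$ has to be monotone, and $U(\cdot)$ need not be continuous. Our methods use none of these data, so their bounds hold for all decompositions at once. Here are four examples.

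- If $F$ is uniformly continuous, take $g=0$.
- If $g$ takes values in a fixed $m$-dimensional subspace, then (ii) holds with $\omega=0$. This covers (3) with $m=1$.
- Suppose that $g$ is $L$-Lipschitz on each set of an arbitrary partition of $\mathcal H$ into $m$ sets. By Kirszbraun's theorem, the pieces extend to $L$-Lipschitz maps $g_j$ on $\mathcal H$. Then (ii) holds with $U(x)=\operatorname{span}\{g_j(x)\}$ and $\omega(r)=Lr$, and (iii) holds with $M=\max_j\|g_j(0)\|+LR$.
- The same choices work if $g(x)=\sum_{j=1}^m\psi_j(x)g_j(x)$, where the $g_j$ are $L$-Lipschitz and the scalar functions $\psi_j$ satisfy only $\sum_j|\psi_j|\le1$.

A point $x$ solves (1) exactly when, for some $u$, the pair $(x,u)$ is a zero of the monotone operator

$$K(x,u)=\big(F(x)\times\{0\}\big)+K_0(x,u),\qquad K_0(x,u)=\big(A(x)+Q^*u\big)\times\big(B^{-1}(u)-Qx+q\big).$$

We measure accuracy as follows. Let $S$ be a monotone operator and let $t^k\in S(p^k)$ for $k$ in a finite set $\mathcal I$. Define

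$$\Gamma=\min_\lambda\Big\{\sum_{k\in\mathcal I}\lambda_k\langle t^k,p^k\rangle+R\Big\|\sum_{k\in\mathcal I}\lambda_kt^k\Big\|\Big\}=\max_{\|w\|\le R}\ \min_{k\in\mathcal I}\ \langle t^k,p^k-w\rangle,\tag{5}$$

where $\lambda$ runs over the unit simplex. The equality is the minimax theorem, and we put $\Gamma=+\infty$ if $\mathcal I=\emptyset$. For a minimizer $\lambda$, let $\bar p=\sum_k\lambda_kp^k$. Monotonicity bounds the usual restricted gap:

$$\operatorname{Gap}_S(\bar p):=\sup\{\langle t,\bar p-w\rangle:\ t\in S(w),\ \|w\|\le R\}\le\Gamma .$$

If $S$ is $\mu$-strongly monotone and has a zero $w^*$ with $\|w^*\|\le R$, then

$$\mu\|\bar p-w^*\|^2\le\sum_k\lambda_k\langle t^k,p^k-w^*\rangle\le\Gamma.\tag{6}$$

Both methods run for $N$ iterations and use the length

$$\delta=4R/\sqrt N.$$

They produce points $w^k$ and vectors $t^k$. Let

$$C_k=\{w:\langle t^l,w-w^l\rangle\le0\ \text{ for }l<k\},\qquad E_k=\operatorname{span}\{t^l:l<k\}.$$

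Let $c^k$ and $\Sigma_k$ be the mean and covariance of the Gaussian measure $\mathcal N(0,\delta^2I)$ on $E_k$, conditioned on $C_k$. A *center* of $C_k$ is any $w\in E_k$ such that

$$|\langle\theta,w-c^k\rangle|\le\tfrac1{10}\langle\theta,\Sigma_k\theta\rangle^{1/2}\quad\text{for all }\theta\in E_k.\tag{7}$$

The only center of $C_1$ is $0$. The choice $w=c^k$ makes the methods deterministic.

### 2.1. A method with rank-one back-tracking

Here $w=(x,u)$, and we write $f(w)$ for $(f(x),0)$, and likewise for $h$ and $g$. Assumption 2.1 carries over to these maps.

**Algorithm 2.1.**

**Step 0.** Choose $\varepsilon>0$ and $N\ge1$. Set $\kappa=\varepsilon/(14\delta^2)$, $D_1=I$, $w^1=0$, $\mathcal I=\emptyset$ and $k=1$.

**Step 1.** Find $p^k$ and $a^k\in K_0(p^k)$ such that
$$\|a^k+f(w^k)+\kappa D_k(p^k-w^k)\|\le\kappa\delta.\tag{8}$$
Compute
$$\rho_k=\|p^k-w^k\|_{D_k}/\delta,\qquad v^k=\frac{f(p^k)-f(w^k)}{1+\rho_k}.$$

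**Step 2.** If $\|v^k\|_{D_k^{-1}}>\kappa\delta/2$, *reject* the trial and set
$$D_{k+1}=D_k+\frac4{\kappa^2\delta^2}\,v^k\otimes v^k,\qquad t^k=0,\qquad w^{k+1}=w^k.$$
Otherwise *accept* it. Add $k$ to $\mathcal I$, set $D_{k+1}=D_k$ and $t^k=a^k+f(p^k)\in K(p^k)$, and let $w^{k+1}$ be a center of $C_{k+1}$.

**Step 3.** If $k<N$, increase $k$ by one and go to Step 1. Otherwise return $\bar p$ and $\Gamma$.

Solving (8) requires no further evaluation of $F$; see Section 7.1. Hence the algorithm makes at most $2N$ evaluations.

### 2.2. A method without back-tracking

Fix $\gamma>0$ with $\gamma\ge\|Q\|$. For $w=(x,z,u)\in\mathcal H\times\mathcal H\times\mathcal G$, put

$$T(w)=\big(A(x)+\gamma z+Q^*u\big)\times\big(\gamma F^{-1}(\gamma z)-\gamma x\big)\times\big(B^{-1}(u)-Qx+q\big).$$

This is a scaled form of the characteristic operator of [5]. It is monotone. Its zeros are the triples with $\gamma z\in F(x)$ and $(-\gamma z,0)\in K_0(x,u)$.

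**Algorithm 2.2.**

**Step 0.** Choose $N\ge1$. Set $w^1=0$ and $k=1$.

**Step 1.** With $w^k=(x^k,z^k,u^k)$, compute $p^k=(\bar x^k,\bar z^k,\bar u^k)$ from
$$\bar x_i^k=(I+\gamma^{-1}A_i)^{-1}(x_i^k-z_i^k-\gamma^{-1}Q_i^*u^k),\qquad \bar z^k=\gamma^{-1}f(x^k),$$
$$\bar u^k=(I+\gamma^{-1}B^{-1})^{-1}\big(u^k+\gamma^{-1}(Qx^k-q)\big).$$

**Step 2.** Write $w^k-p^k=(d_x,d_z,d_u)$ and set
$$t^k=(\gamma d_x-\gamma d_z-Q^*d_u,\ \ \gamma d_x,\ \ \gamma d_u+Qd_x).$$
Let $w^{k+1}$ be a center of $C_{k+1}$.

**Step 3.** If $k<N$, increase $k$ by one and go to Step 1. Otherwise return $\bar p$ and $\Gamma$ for $\mathcal I=\{1,\dots,N\}$.

## 3. Complexity of Algorithm 2.1

The analysis rests on the following notion.

**Definition 3.1.** Vectors $v^1,\dots,v^N$ are *$(a,\sigma)$-compressible* if there is a positive semidefinite operator $X$ of finite rank such that

$$\ln\det(I+X)\le aN,\qquad\|v^k\|_{(I+X)^{-1}}\le\sigma\quad(k=1,\dots,N).$$

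Lemma A1 shows that the centers move slowly:

$$\|w^k-w^l\|\le2\delta\sqrt{|k-l|},\qquad\|w^k\|\le8R.\tag{9}$$

Lemma A3 shows that the increments of $f$ along such a path are compressible. Lemma A2 turns a determinant bound into a bound on the number of cuts. We first show that an accepted trial gives the margin required there.

**Lemma 3.1.** *If $k\in\mathcal I$ and $\langle t^k,p^k-w\rangle\ge\varepsilon$, then $\langle t^k,w^k-w\rangle\ge2\delta\|t^k\|_{D_k^{-1}}$.*

**Proof.** Write $t^k=\kappa D_k(w^k-p^k)+r^k$. By (8), the acceptance test and $D_k\succeq I$, we have $\|r^k\|_{D_k^{-1}}\le\kappa\delta(3+\rho_k)/2$. Therefore

$$\|t^k\|_{D_k^{-1}}\le\tfrac32\kappa\delta(1+\rho_k),\qquad\langle t^k,w^k-p^k\rangle\ge\tfrac12\kappa\delta^2(\rho_k^2-3\rho_k).$$

Since $\varepsilon=14\kappa\delta^2$, it follows that

$$\langle t^k,w^k-w\rangle-2\delta\|t^k\|_{D_k^{-1}}\ge\tfrac12\kappa\delta^2(\rho_k^2-9\rho_k+22)>0.\qquad\square$$

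Denote

$$e_N=\delta\Big(\omega_0(\delta)+\omega(\sqrt m\,\delta)+Me^{-N/(80m)}\Big),\qquad\delta=4R/\sqrt N.$$

**Theorem 3.1.** *Let Assumption 2.1 hold and let $C_0=35000$. If $\varepsilon\ge C_0e_N$, then Algorithm 2.1 returns a point with $\operatorname{Gap}_K(\bar p)\le\Gamma\le\varepsilon$.*

**Proof.** *The increments are compressible.* Split $v^k=v_h^k+v_g^k$ according to $f=h+g$. Since $\|p^k-w^k\|\le\rho_k\delta$, relation (4) gives $\|v_h^k\|\le\omega_0(\delta)$.

For $l\le k$, Assumption 2.1(ii), (9) and (4) give

$$\begin{aligned}\operatorname{dist}\big(g(p^k)-g(w^k),U(w^l)\big)&\le\omega\big(\rho_k\delta+2\delta\sqrt{k-l}\big)+\omega\big(2\delta\sqrt{k-l}\big)\\&\le(\rho_k+4)\,\omega\big(\delta\sqrt{1+k-l}\big).\end{aligned}$$

Thus $\operatorname{dist}(v_g^k,U(w^l))\le4\omega(\delta\sqrt{1+k-l})$. Assumption 2.1(iii), (9) and $\delta\le4R$ give

$$\|v_g^k\|\le\frac{M(18+4\rho_k)}{1+\rho_k}\le18M.$$

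Apply Lemma A3(iii) with $a=1/24$, and then Lemma A3(i). The vectors $v^k$ are $(1/12,\sigma)$-compressible with

$$\sigma=\omega_0(\delta)+72\sqrt{24}\,\omega(\sqrt m\,\delta)+18Me^{-N/(48m)}\le353\,e_N/\delta.$$

The hypothesis on $\varepsilon$ implies $\kappa\delta=\varepsilon/(14\delta)\ge7\sigma$.

*The final metric has a small determinant.* Let $D=D_{N+1}$, and let $X$ be the operator provided by Definition 3.1. By (A.1),

$$\ln\det D\le\ln\det(D+X)\le\frac N{12}+\frac{4N\sigma^2}{\kappa^2\delta^2}\le\frac N6.\tag{10}$$

*Counting the iterations.* A rejection multiplies $\det D_k$ by $1+4\|v^k\|^2_{D_k^{-1}}/(\kappa\delta)^2>2$. By (10), there are at most $N/(6\ln2)<N/4$ rejections.

Suppose that $\Gamma>\varepsilon$. By (5), some $w$ with $\|w\|\le R$ satisfies $\langle t^k,p^k-w\rangle>\varepsilon$ for all $k\in\mathcal I$. In particular, these $t^k$ are nonzero. Lemma 3.1 and $D\succeq D_k$ show that $w$ and $D$ satisfy the hypothesis of Lemma A2. Hence

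$$|\mathcal I|\le3\Big(\frac{R^2}{\delta^2}+\ln\det D\Big)\le3\Big(\frac N{16}+\frac N6\Big)=\frac{11N}{16}.$$

The total number of iterations is then less than $15N/16$, a contradiction. $\square$

Since $\Gamma$ is computable, a suitable $N$ need not be known.

**Corollary 3.1.** *Let Assumption 2.1 hold. Run Algorithm 2.1 with $N=1,2,4,\dots$ until $\Gamma\le\varepsilon$. This takes at most $8\min\{N:C_0e_N\le\varepsilon\}$ evaluations. If $\omega_0(r)=L_0r$ and $\omega(r)=Lr$, the number of evaluations is*

$$O\Big(\frac{(L_0+\sqrt m\,L)R^2}{\varepsilon}+m\ln\Big(2+\frac{MR}\varepsilon\Big)\Big),\tag{11}$$

*with an absolute implied constant.*

**Proof.** The sequence $e_N$ is nonincreasing and tends to zero. If $N^*$ is the stated minimum, the last run has $N<2N^*$. All runs together therefore have fewer than $4N^*$ iterations. For linear moduli,

$$e_N\le16(L_0+\sqrt m\,L)R^2/N+4MRe^{-N/(80m)},$$

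which gives (11). $\square$

**Remark 3.1.** The only parameters of this procedure are $R$ and $\varepsilon$. The bound does not involve $A_i$, $B$, $Q_i$ or the dimensions of the spaces.

## 4. Complexity of Algorithm 2.2

For the second method we allow a third summand, whose singular directions are prescribed only at a solution.

**Assumption 4.1.** The operator $T$ has a zero $w^*=(x^*,z^*,u^*)$ with $\|w^*\|\le R$. Moreover, $f=h+g+\tilde g$, where $h$ and $g$ satisfy (i)–(iii) of Assumption 2.1 and $\|\tilde g(x)\|\le M(1+\|x\|/R)$. Finally, there are $\tilde L\ge0$ and a subspace $U^*$ of dimension at most $m$ such that, for all $x$,

$$\operatorname{dist}(\tilde g(x),U^*)^2\le\tilde L\,\Delta(x),\qquad\text{where }\Delta(x)=\langle f(x)-\gamma z^*,x-x^*\rangle\ge0.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, under Assumption 4.1, Algorithm 2.2 returns a point with*

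$$\operatorname{Gap}_T(\bar p)\le\Gamma\le C\Big(e_N+(\gamma+\tilde L)\delta^2+\delta\|t^1\|e^{-N/(80m)}\Big).$$

**Proof.** Step 1 gives

$$\gamma d_x-\gamma z^k-Q^*u^k\in A(\bar x^k),\qquad x^k\in F^{-1}(\gamma\bar z^k),\qquad\gamma d_u+Qx^k-q\in B^{-1}(\bar u^k).$$

Substituting these into the definition of $T$ shows that $t^k\in T(p^k)$. The skew terms cancel in the next two products, and $A$ and $B^{-1}$ are monotone. Hence

$$\langle t^k,w^k-p^k\rangle=\gamma(\|d_x\|^2+\|d_u\|^2)\ge0,\qquad\langle t^k,p^k-w^*\rangle\ge\Delta(x^k).\tag{12}$$

If some $t^k$ vanishes, then $\Gamma\le0$. So assume that none does.

Identify $\mathcal H$ with the first factor of the product space. Then $t^k=f(x^k)+\Lambda(w^k)$, where

$$\Lambda(w)=(\gamma d_x-\gamma z-Q^*d_u,\ \gamma d_x,\ \gamma d_u+Qd_x).$$

Resolvents are nonexpansive and $\|Q\|\le\gamma$, so $d_x$ and $d_u$ are $3$-Lipschitz functions of $w$. Thus $\Lambda$ is $10\gamma$-Lipschitz.

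Write $t^k=v_1^k+v_2^k+v_3^k+r^k$, where

$$\begin{aligned}v_1^k&=\Lambda(w^k)+h(x^k)-\Lambda(0)-h(0),&v_2^k&=g(x^k)-g(0),\\v_3^k&=t^1-\tilde g(0)+P_{U^*}\tilde g(x^k),&r^k&=\tilde g(x^k)-P_{U^*}\tilde g(x^k).\end{aligned}$$

We use (9) and apply Lemma A3 three times with $a=1/20$.

- For $v_1^k$, use part (iii) with the subspaces $U_l=\operatorname{span}\{v_1^l\}$ of dimension at most one and the modulus $2\omega_0(r)+20\gamma r$. Since $U_1=\{0\}$, no exponential term appears.
- For $v_2^k$, use part (iii) with the subspaces $U_l=U(x^l)+\operatorname{span}\{v_2^l\}$ of dimension at most $2m$, the modulus $2\omega$ and the bound $10M$.
- For $v_3^k$, use part (ii) with dimension at most $2m$ and the bound $\|t^1\|+10M$.

By part (i), the vectors $t^k-r^k$ are $(1/4,\sigma)$-compressible, where

$$\delta\sigma\le C'\big(e_N+\gamma\delta^2+\delta\|t^1\|e^{-N/(80m)}\big)$$

and $C'$ is absolute. Let $D=I+X$ be the corresponding operator. Assumption 4.1 gives

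$$\|t^k\|_{D^{-1}}\le\sigma+\big(\tilde L\Delta(x^k)\big)^{1/2}.$$

Suppose that $\Gamma\ge4\delta\sigma+4\tilde L\delta^2$. Let $w^\circ$ attain the maximum in (5), and put $w=(w^\circ+w^*)/2$. Then $\|w\|\le R$, and (12) yields

$$\langle t^k,w^k-w\rangle\ge\frac{\Gamma+\Delta(x^k)}2\ge2\delta\sigma+2\tilde L\delta^2+\frac{\Delta(x^k)}2\ge2\delta\|t^k\|_{D^{-1}}.$$

Lemma A2 now gives $N\le3(N/16+N/4)<N$. This contradiction shows that $\Gamma<4\delta\sigma+4\tilde L\delta^2$. $\square$

## 5. A matching lower bound

We show that Corollary 3.1 cannot be improved when the singular subspace is fixed. We use the nested cubes of Nemirovski and Yudin [17], with a smoothing that keeps later pieces hidden.

**Lemma 5.1.** *Let $\ell_1,\dots,\ell_J$ be affine functions on $\mathbb R^d$ with gradients $b_j$, and let $\tau>0$. For each $x$ there is a unique $\lambda(x)$ in the unit simplex that is supported on the indices $j$ maximizing*

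$$\ell_j(x)-\tau(\lambda_1+\dots+\lambda_j).\tag{13}$$

*The map $\Psi(x)=\sum_j\lambda_j(x)b_j$ is monotone and Lipschitz with constant $2\|\sum_jb_j\otimes b_j\|/\tau$. If $\ell_j(x)\le\max_{i\le s}\ell_i(x)$ for all $j>s$, then deleting $\ell_{s+1},\dots,\ell_J$ does not change $\Psi(x)$.*

**Proof.** Let $W$ be the lower triangular matrix of ones. The condition on $\lambda$ is the variational inequality on the simplex for the map $\lambda\mapsto\tau W\lambda-\ell(x)$. We have

$$\langle W\nu,\nu\rangle=\tfrac12\|\nu\|^2+\tfrac12\Big(\sum_j\nu_j\Big)^2,$$

so this map is strongly monotone and the solution is unique. Adding the inequalities for $x$ and $y$ gives

$$\langle\Psi(x)-\Psi(y),x-y\rangle=\langle\lambda(x)-\lambda(y),\ell(x)-\ell(y)\rangle\ge\tfrac\tau2\|\lambda(x)-\lambda(y)\|^2.$$

This implies monotonicity and the Lipschitz bound.

For the last claim, pad the solution for the shorter list with zeros. For $j>s$, the value (13) is $\ell_j(x)-\tau$. This does not exceed the largest value (13) among the first $s$ indices. So the padded vector is the solution for the full list. $\square$

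**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n=1$, $\dim\mathcal H=\infty$, $A=0$ and $B=0$. Fix $N,m\ge1$, $M\ge0$, a modulus $\omega_0$ and an $m$-dimensional subspace $U$. Consider any deterministic method that makes at most $N$ evaluations and returns $\bar p=(\bar x,\bar u)$. There is a monotone, Lipschitz continuous $F=h+g$ such that $h$ has modulus $\omega_0$, $g$ takes values in $U$, $\|g\|\le M$, the operator $K$ has a zero of norm at most $R/2$, and*

$$\operatorname{Gap}_K(\bar p)\ge c\,\delta\big(\omega_0(\delta)+Me^{-5N/m}\big).$$

*This holds even if the method knows $U$ and receives $h(x)$ and $g(x)$ separately.*

**Proof.** Fix $d\ge1$ and $\theta\ge0$, to be chosen at the end. We construct $F=\theta\Psi$, acting on $d$ orthonormal coordinates. Put $P=\lceil N/d\rceil$ and

$$\beta_l=8^{-l},\qquad\eta_l=\frac{8^{-l}R}{2\sqrt d},\qquad a_0=0,\qquad a_{l+1}=a_l-\frac{\beta_l\eta_l}4,\qquad\tau=\frac{\beta_P\eta_P}3.$$

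*The list of affine functions.* After adding dummy queries, divide the queries into phases $l=0,\dots,P-1$ of $d$ queries each. Start with $y^0=0$. At the beginning of phase $l$, append to the list the $2d$ functions

$$a_l+\beta_l\big(\pm(x_i-y_i^l)-\eta_l\big).$$

At a query $\hat x$, choose a coordinate $i$ that maximizes $|\hat x_i-y_i^l|$ among those not yet used in this phase. Choose $s_i\in\{-1,1\}$ with $s_i(\hat x_i-y_i^l)\ge0$, and append $a_l+\beta_ls_i(x_i-y_i^l)$. Answer with $\theta\Psi(\hat x)$ for the current list. At the end of the phase, put $y^{l+1}=y^l-\frac{\eta_l}2(s_1,\dots,s_d)$.

After the last phase, choose $s\in\{-1,1\}$ with $s(\bar x_1-y_1^P)\ge0$. Append first $\ell'$ and then $\ell''$, where

$$\ell'(x)=a_P+\beta_Ps(x_1-y_1^P),\qquad\ell''(x)=a_P-2\tau.$$

From now on, $\Psi$ refers to the complete list. We have $\|\Psi\|\le1$ and $\|\sum_jb_j\otimes b_j\|\le3\sum_l64^{-l}\le4$. So $\Psi$ is $(8/\tau)$-Lipschitz.

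*The answers are consistent.* The cubes $Z_l=y^l+\eta_l[-1,1]^d$ are nested. For a query $\hat x$ in phase $l$ with chosen coordinate $i$, put

$$\psi=\max\{|\hat x_i-y_i^l|,\ \|\hat x-y^l\|_\infty-\eta_l\}\ge0.$$

Some function already in the list takes the value $a_l+\beta_l\psi$ at $\hat x$. By the choice of $i$, the remaining functions of phase $l$ do not exceed this value. Every function appended after phase $l$ is bounded at $\hat x$ by

$$a_{l+1}+\beta_{l+1}(\psi+2\eta_l)=a_l+\beta_l\psi/8.$$

By Lemma 5.1, every answer agrees with the final operator.

*The gap.* On $Z_{l+1}$, the functions of phase $l$ are at most

$$a_l-\tfrac38\beta_l\eta_l\le a_{l+1}-\beta_{l+1}\eta_{l+1}.$$

The numbers $a_l-\beta_l\eta_l$ increase with $l$. Hence all functions other than $\ell'$ and $\ell''$ are at most $a_P-3\tau$ on $Z_P$.

Let $\mathbf e$ be the first coordinate vector, and put

$$x^\circ=y^P-\tfrac13\eta_Ps\,\mathbf e,\qquad x^*=y^P-\eta_Ps\,\mathbf e.$$

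Both points lie in $Z_P\subset Z_0$, so their norms are at most $R/2$. We have $\ell'(x^\circ)=a_P-\tau$ and $\ell'(x^*)=a_P-3\tau$. Checking (13) shows that $\lambda(x^\circ)$ is concentrated on $\ell'$ and that $\lambda(x^*)$ is concentrated on $\ell''$.

Thus $F(x^*)=0$, and $(x^*,0)$ is a zero of $K$. Since $(F(x^\circ),0)\in K(x^\circ,0)$,

$$\operatorname{Gap}_K(\bar p)\ge\theta\big(\ell'(\bar x)-\ell'(x^\circ)\big)\ge\theta\tau=\frac{\theta R\,64^{-P}}{6\sqrt d}.$$

*The choice of $d$ and $\theta$.* First take $d=N$, so that $\tau=\delta/1536$, and take $\theta=\omega_0(\tau)/8$. By (4), $h=F$ has modulus $\omega_0$, and the gap is at least $\delta\omega_0(\delta)/(8\cdot1536^2)$.

Next take $d=\min\{m,N\}$ coordinates in $U$, together with $\theta=M$ and $g=F$. Since $P\le1+N/m$, the gap is at least $\delta Me^{-5N/m}/1536$.

The better of these two choices proves the bound. In each of them one summand is zero, so separate answers give no further information. $\square$

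**Corollary 5.1.** *Let $\dim\mathcal H=\infty$, and consider the problems (1) that satisfy Assumption 2.1 with given $m$, $M$, $\omega_0$ and with $\omega=0$. If some deterministic method guarantees $\operatorname{Gap}_K\le\varepsilon$ on this class with $N\ge1$ evaluations, then the procedure of Corollary 3.1 uses at most $CN$ evaluations, where $C$ is absolute.*

**Proof.** Theorem 5.1 gives $\varepsilon\ge c\delta(\omega_0(\delta)+Me^{-5N/m})$. Let $j\ge\max\{400,(C_0/c)^2\}$ be an integer. Replacing $N$ by $jN$ divides $\delta$ by $\sqrt j$, so $C_0e_{jN}\le\varepsilon$. $\square$

## 6. Applications

A first application is to strongly monotone problems.

**Corollary 6.1.** *Let Assumption 2.1 hold with $\omega_0(r)=L_0r$ and $\omega(r)=Lr$. Suppose that $K$ is $\mu$-strongly monotone for a known $\mu>0$ and has a zero $w^*$ with $\|w^*\|\le R$. For $J\ge1$, a point within distance $2^{-J}R$ of $w^*$ can be found with*

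$$O\Big(J\,\frac{L_0+\sqrt m\,L}\mu+mJ\ln\Big(2+\frac M{\mu R}\Big)+mJ^2\Big)$$

*evaluations.*

**Proof.** At stage $j=0,\dots,J-1$, move the origin to the current point. Apply Corollary 3.1 with $R_j=2^{-j}R$ and $\varepsilon_j=\mu R_j^2/4$. By (6), the new point is within $R_{j+1}$ of $w^*$.

Each current point has norm at most $2R$. The translated problem therefore satisfies Assumption 2.1 with $R_j$ and $3M$ in place of $R$ and $M$. Summing (11) over the stages gives the result. $\square$

In the second test problem of [5], $F$ is given by (3), $A$ is the identity plus a skew matrix, and $B$ is the componentwise arctangent. Thus we may take $\mu=L_0=m=1$ and $L=0$. For fixed $R$, distance $\varepsilon$ is reached with $O(\ln^2(1/\varepsilon))$ evaluations of $F$, independently of the dimension.

A second application involves convex minimization. Let $n=1$ and $F=h+\partial\Phi$, where $h$ is monotone and $L_0$-Lipschitz. Let $\Phi=\max_{j\le m}\phi_j$, where each $\phi_j$ is convex with an $L$-Lipschitz gradient and $L>0$. An evaluation returns only the sum $h(x)+\tilde g(x)$ for one subgradient $\tilde g(x)\in\partial\Phi(x)$. Put $M=\max_j\|\nabla\phi_j(0)\|+LR$.

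**Corollary 6.2.** *In this setting, suppose that $T$ has a zero of norm at most $R$. Then Algorithm 2.2 achieves $\Gamma\le\varepsilon$ with*

$$N=O\Big(\frac{(\gamma+L_0+L)R^2}\varepsilon+m\ln\Big(2+\frac{(M+\|t^1\|)R}\varepsilon\Big)\Big).$$

**Proof.** Let $U^*=\operatorname{span}\{\nabla\phi_j(x^*)\}$. We can write $\tilde g(x)=\sum_j\nu_j\nabla\phi_j(x)$, a convex combination over the indices active at $x$. The standard inequality for smooth convex functions gives

$$\begin{aligned}\langle\tilde g(x),x-x^*\rangle&\ge\sum_j\nu_j\Big(\phi_j(x)-\phi_j(x^*)+\frac{\|\nabla\phi_j(x)-\nabla\phi_j(x^*)\|^2}{2L}\Big)\\&\ge\Phi(x)-\Phi(x^*)+\frac{\operatorname{dist}(\tilde g(x),U^*)^2}{2L}.\end{aligned}$$

Since $\gamma z^*-h(x^*)\in\partial\Phi(x^*)$ and $h$ is monotone, we obtain $\operatorname{dist}(\tilde g(x),U^*)^2\le2L\Delta(x)$. Now apply Theorem 4.1 with $g=0$ and $\tilde L=2L$. $\square$

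Here the singular directions move, yet $m$ enters only additively. If $h=0$, $A=0$ and $B=0$, then $z^*=0$, and (12) also gives $\Phi(\sum_k\lambda_kx^k)-\min\Phi\le\Gamma$.

## 7. Implementation details

### 7.1. How to solve subproblem (8)

For $p=(x,u)$, put

$$V(p)=f(w^k)+\kappa D_k(p-w^k)+(Q^*u,\ q-Qx),\qquad G=A\times B^{-1}.$$

The affine map $V$ is $\kappa$-strongly monotone and has a Lipschitz constant $L_V$. For $\alpha=\kappa/L_V^2$, the iteration $p^+=(I+\alpha G)^{-1}(p-\alpha V(p))$ is a contraction. Along it, the vector

$$\alpha^{-1}(p-p^+)+V(p^+)-V(p)\in(G+V)(p^+)$$

tends to zero. So (8) holds after finitely many fully split steps. Their number depends on $L_V/\kappa$ and may be large. Algorithm 2.2 has no such inner loop.

### 7.2. How to find a center

The conditioned measure is log-concave and lives in dimension at most $N$. It is determined by the numbers $\langle t^k,t^l\rangle$ and $\langle t^k,w^k\rangle$.

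The average $w$ of $s$ independent samples satisfies $\mathbb E\|w-c^k\|^2_{\Sigma_k^{-1}}\le N/s$. By Markov's inequality, $s\ge100N^2/\beta$ samples per iteration give (7) throughout a run with probability at least $1-\beta$. Random walks for sampling log-concave measures are analyzed in [14]. We do not analyze rounding errors and report no numerical experiments.

## 8. Conclusions

A failure of Lipschitz continuity in $m$ directions need not slow a splitting method in the other directions. For a fixed unknown subspace, we have determined the deterministic evaluation complexity in infinite dimensions up to an absolute constant factor. One method attains it for all subspaces, moduli and bounds $M$ at once. The rate $O(1/N)$ also holds for piecewise Lipschitz monotone operators with unknown pieces.

We have not shown that the factor $\sqrt m$ in (11) is necessary, and Corollary 6.2 removes it in one important case. It also remains open whether the term $mJ^2$ in Corollary 6.1 can be made linear in $J$.

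## Appendix A

We use three published facts.

- If $\mathbb P$ is a Gaussian measure and $C$ is convex, then $y\mapsto\mathbb P(C+y)$ is log-concave. Linear images of log-concave measures are log-concave [18].
- A log-concave real random variable with variance one has density at most one, and it lies on either side of its mean with probability at least $1/e$ [14, Lemmas 5.4 and 5.5].
- Centered, jointly Gaussian variables $\xi_k$ satisfy $\Pr(|\xi_k|\le r_k\text{ for all }k)\ge\prod_k\Pr(|\xi_k|\le r_k)$ [20].

In Lemmas A1 and A2, the vectors $t^1,\dots,t^N$ are arbitrary and each $w^k$ is a center of $C_k$. We work in a finite-dimensional subspace containing all vectors and all ranges of finite-rank operators involved, and we let $\mathbb P=\mathcal N(0,\delta^2I)$ there. The conditioned measure $\mathbb P(\cdot\mid C_k)$ is the product of the measure in Section 2 and a centered Gaussian measure on $E_k^\perp$. Its mean is therefore $c^k$, and (7) holds for all $\theta$ with its covariance, which we again call $\Sigma_k$.

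**Lemma A1.** *If $t^k\ne0$, then $\frac14\le\mathbb P(C_{k+1})/\mathbb P(C_k)\le\frac34$. Moreover, (9) holds.*

**Proof.** Under $\mathbb P(\cdot\mid C_k)$, the variable $\langle t^k,\xi\rangle$ is log-concave. By (7), the threshold $\langle t^k,w^k\rangle$ is within one tenth of a standard deviation of its mean. Each side of the threshold therefore has probability at least $1/e-1/10>1/4$.

Next, completing the square gives

$$\ln\mathbb E\big[e^{\langle\theta,\xi\rangle}\mid C_l\big]=\tfrac12\delta^2\|\theta\|^2+\ln\mathbb P(C_l-\delta^2\theta)-\ln\mathbb P(C_l).$$

The middle term is concave in $\theta$, so the Hessian of the left side is at most $\delta^2I$. Hence

$$\Sigma_l\preceq\delta^2I,\qquad\mathbb E\big[e^{\langle\theta,\xi-c^l\rangle}\mid C_l\big]\le e^{\delta^2\|\theta\|^2/2}.$$

For $k>l$, we have $C_k\subset C_l$ and $\mathbb P(C_k)\ge4^{l-k}\mathbb P(C_l)$. By Jensen's inequality,

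$$e^{\langle\theta,c^k-c^l\rangle}\le\mathbb E\big[e^{\langle\theta,\xi-c^l\rangle}\mid C_k\big]\le4^{k-l}e^{\delta^2\|\theta\|^2/2}.$$

The choice $\theta=(c^k-c^l)/\delta^2$ yields $\|c^k-c^l\|\le1.7\,\delta\sqrt{k-l}$. Finally, (7) gives $\|w^k-c^k\|\le\delta/10$, and $w^1=0$. This proves (9). $\square$

**Lemma A2.** *Let $D-I$ be positive semidefinite of finite rank. Suppose that a point $w$ satisfies*

$$\langle t^k,w^k-w\rangle\ge2\delta\|t^k\|_{D^{-1}}\qquad(k=1,\dots,N).$$

*Then the number $N'$ of nonzero $t^k$ is at most $3(\|w\|^2/\delta^2+\ln\det D)$.*

**Proof.** The symmetric set

$$Z=\{\xi:|\langle t^k,\xi\rangle|\le2\delta\|t^k\|_{D^{-1}}\text{ for all }k\}$$

satisfies $w+Z\subset C_{N+1}$. By symmetry,

$$\mathbb P(w+Z)=e^{-\|w\|^2/(2\delta^2)}\int_Z\cosh\big(\langle w,\xi\rangle/\delta^2\big)\,d\mathbb P(\xi)\ge e^{-\|w\|^2/(2\delta^2)}\,\mathbb P(Z).$$

Since $D\succeq I$, the density of $\mathbb P$ is at least $(\det D)^{-1/2}$ times the density of $\mathcal N(0,\delta^2D^{-1})$. Under the latter measure, each nontrivial constraint of $Z$ allows two standard deviations, so it has probability at least $0.95$. The third fact above and Lemma A1 give

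$$(3/4)^{N'}\ge\mathbb P(C_{N+1})\ge e^{-\|w\|^2/(2\delta^2)}(\det D)^{-1/2}(0.95)^{N'}.$$

The claim follows because $\ln(0.95/0.75)>1/6$. $\square$

For positive semidefinite $X$ and $Y$ of finite rank, we have

$$\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big).$$

Consequently,

$$\ln\det(I+X+Y)\le\ln\det(I+X)+\min\big\{\ln\det(I+Y),\ \operatorname{tr}\big((I+X)^{-1}Y\big)\big\}.\tag{A.1}$$

**Lemma A3.**

(i) *The termwise sum of an $(a_1,\sigma_1)$-compressible family and an $(a_2,\sigma_2)$-compressible family is $(a_1+a_2,\sigma_1+\sigma_2)$-compressible. Vectors of norm at most $\sigma$ are $(0,\sigma)$-compressible.*

(ii) *Let $a>0$. Vectors $v^1,\dots,v^N$ of norm at most $M$ in a subspace of dimension at most $m$ are $(a,Me^{-aN/(2m)})$-compressible.*

(iii) *Let $0<a\le1$, let $\omega$ be a modulus, and let $U_1,\dots,U_N$ be subspaces of dimension at most $m$. Suppose that*

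$$\|P_{U_1}v^k\|\le M,\qquad\operatorname{dist}(v^k,U_l)\le\omega\big(\delta\sqrt{1+k-l}\big)\quad(1\le l\le k\le N).$$

*Then the $v^k$ are $\big(2a,\ 18a^{-1/2}\omega(\sqrt m\,\delta)+Me^{-aN/(2m)}\big)$-compressible.*

**Proof.** (i) Add the two operators. Then use (A.1), and note that $\|v\|_{(I+X)^{-1}}$ does not increase when $X$ increases. For the second statement, take $X=0$.

(ii) Take $X=(e^{aN/m}-1)P$, where $P$ is the projector onto the subspace.

(iii) Put $b=\lceil5m/a\rceil\le6m/a$ and

$$\sigma=\omega(\delta\sqrt b)\le\sqrt{6/a}\;\omega(\sqrt m\,\delta).$$

For each level $j\ge0$, divide the indices into consecutive blocks of length $4^jb$, the last of which may be shorter. Let $\pi_j(k)$ be the first index of the block containing $k$. Let $v^{k,j}$ be the projection of $v^k$ onto $U_{\pi_j(k)}$. By the hypothesis and (4), $\|v^k-v^{k,j}\|\le2^j\sigma$. Moreover,

$$v^k-P_{U_1}v^k=(v^k-v^{k,0})+\sum_{j\ge0}(v^{k,j}-v^{k,j+1}),\tag{A.2}$$

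where the terms with $\pi_j(k)=1$ vanish.

For each first index $l\ne1$ of a block at level $j$, let $P_{j,l}$ be the projector onto $U_l+U_{\pi_{j+1}(l)}$. Its rank is at most $2m$, and there are at most $N/(4^jb)$ such indices. Put

$$X=\sum_{j,l}16^jP_{j,l}.$$

By (A.1),

$$\ln\det(I+X)\le\frac{2mN}b\sum_{j\ge0}4^{-j}\ln(1+16^j)\le\frac{5mN}b\le aN.$$

A nonzero $j$th term of the sum in (A.2) lies in the range of $P_{j,\pi_j(k)}$ and has norm at most $3\cdot2^j\sigma$. Since $X\succeq16^jP_{j,\pi_j(k)}$, its $(I+X)^{-1}$-norm is at most $3\cdot2^{-j}\sigma$. Summing over $j$ shows that the vectors (A.2) are $(a,7\sigma)$-compressible.

Apply (ii) to the vectors $P_{U_1}v^k$, add the two families by (i), and use $7\sqrt6<18$. $\square$

## References

[1] F. Atenas, L. Briceño-Arias, P. Guerrero, F. Roldán, Primal-dual line search for splitting algorithms beyond Lipschitz continuity, arXiv:2611.37894, 2026.

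[2] D. Bertsimas, S. Vempala, Solving convex programs by random walks, J. ACM 51 (2004) 540–556.

[3] D. Davis, L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064, 2022.

[4] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[5] Y.D. Dong, Extended splitting methods for systems of three-operator monotone inclusions with continuous operators, Math. Comput. Simulation 223 (2024) 86–107.

[6] J. Eckstein, B.F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008) 173–199.

[7] I. Fomin, A.V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441, 2026.

[8] R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center point, in: Conference on Learning Theory, 2004.

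[9] X.Y. Han, A.S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization, SIAM J. Optim. 33 (2023) 36–62.

[10] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007) 169–192.

[11] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, in: Conference on Learning Theory, 2023.

[12] P.R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180, 2018.

[13] A.Yu. Levin, On an algorithm for the minimization of convex functions, Soviet Math. Dokl. 6 (1965) 286–290.

[14] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[15] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

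[16] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

[17] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[19] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.

[20] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[21] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[22] M. Talagrand, New Gaussian estimates for enlarged balls, Geom. Funct. Anal. 3 (1993) 502–526.

[23] P. Tseng, A modified forward–backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

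[24] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, arXiv:2507.19465, 2025.

[25] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
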